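# BDNR: Bracketed Differential Neighbors Regression with a Sharp, Dimension-Free Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

K-nearest neighbors (KNN) regression reaches error ε once enough training points lie within a distance of order ε of the query. For Differential Nearest Neighbors Regression (DNNR), Nader, Sixt and Landgraf state the larger radius $\sqrt{\varepsilon/(\vartheta(1+\tau))}$. Here ϑ is a smoothness constant, and τ is a condition number that is at least $\sqrt d$ in dimension $d$. We remove τ. A new estimator without tuning parameters attains every radius below $\sqrt{\varepsilon/\vartheta}$, for every feature distribution on every separable Hilbert space, outside a set of queries of prescribed small mass. Such a set is unavoidable for any estimator. The constant in the radius is optimal. In infinite dimension, we also determine the number of neighbors in the bound up to an absolute constant, including its logarithm. The same radius is attainable in a Banach space if and only if the space has nontrivial type. In finite dimension, the method also adapts to the Taylor order and to the best local feature scaling.

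## 1. Introduction

KNN has an unusually general error bound. Let the labels lie in $[0,1]$, and let the regression function be $G$-Lipschitz. If about $\varepsilon^{-2}\log(1/\delta)$ training points are expected within distance $\varepsilon/(2G)$ of the query, the error is at most ε with probability $1-\delta$ (Chen & Shah, 2018, Theorem 3.3.1). The feature distribution enters only through the mass of this ball.

That mass can shrink very quickly with the radius, so the radius largely determines the sample size. Nader et al. (2022) enlarge it by averaging Taylor expansions with estimated gradients. Their Theorem 1 keeps KNN's conditions and replaces the radius by

$$
h^*_{\rm DNNR}=\sqrt{\frac{\varepsilon}{\vartheta(1+\tau)}},\qquad
\tau=\mathbb E\left[\frac{\big(\sum_{i=1}^{k'}\|\nu_i\|_1^2\big)^{1/2}}{\sigma_1}\,\middle|\,X\in B_{x,h}\right].
$$

The $\nu_i$ are the unit directions used to fit a gradient, and $\sigma_1$ is the smallest singular value of the matrix with these rows. We read ϑ as a Lipschitz constant of the gradient, which is how their proof uses it.

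Since $\sigma_1^2\le k'/d$, we always have $\tau\ge\sqrt d$. The radius is zero for data in a hyperplane, and it has no counterpart in infinite dimension. Moreover, the proof applies a noise-free gradient bound to noisy labels. We show below that no estimator satisfies the statement at every point of the support.

We ask whether a second-order radius is possible without conditions on the dimension or the distribution. Our contributions are:

- An estimator, BDNR, that attains the DNNR radius **with $\tau=0$** for every distribution on a separable Hilbert space, outside a set of queries of small mass (Theorem 1).
- Lower bounds showing that the radius and the neighbor count are optimal and that an exceptional set is necessary (Theorem 2).
- A bound for all Taylor orders and unknown local feature scalings (Theorem 3). Nader et al. leave the theory of feature scaling open.
- A characterization of the norms that admit a second-order radius (Theorem 4).

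## 2. Related Work

**KNN.** The bound of Chen & Shah (2018) builds on Chaudhuri & Dasgupta (2014). Kpotufe (2011) proves adaptation to local dimension. Györfi & Weiss (2021) and Györfi et al. (2026) study neighbor rules in general metric spaces. These rules average labels and do not estimate derivatives.

**Gradient Approximation.** Second-order accuracy is classical for local polynomials under regular designs (Stone, 1980). It extends to degenerate densities on the line (Gaïffas, 2005) and to manifolds (Bickel & Li, 2007). Piecewise polynomial least squares needs no density, but its integrated risk bounds depend on the dimension (Györfi et al., 2002). For functional features, Berlinet et al. (2011), Ferraty & Nagy (2022) and Jirak et al. (2025) analyze local linear or polynomial fits under conditions on the feature distribution. We know of no earlier second-order bound that is free of both dimension and distribution, or that identifies the optimal constant in such a radius.

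Our gradient lemma is the perceptron argument, which Zhang (2002) used to bound covering numbers. The link between type and the learnability of linear functionals is due to Gurvits (1997) and Mendelson & Schechtman (2004).

**Misspecified Regression.** A Taylor expansion is a model with a small uniform error $b$. Amortila et al. (2024) show that least squares can amplify this error on a small region. Their main theorem gives an estimator, for finite classes, whose error rarely exceeds $4b$. This is the closest precedent for our form of guarantee. The sharp radius requires the threshold $2b$ for many overlapping local models at once. Related approximation factors are studied by Bousquet et al. (2019) for densities and by Li et al. (2026) for $L_1$ regression.

**Forecasting.** Our update uses defensive forecasting with Hoeffding's supermartingale (Vovk et al., 2005; Vovk, 2007). Testing predictions on many overlapping groups is the idea behind multicalibration (Hébert-Johnson et al., 2018). We treat the query symmetrically with the sample, as Haussler et al. (1994) do, and use the standard averaging of online forecasts.

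## 3. Method

**Notation.** The training pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., and $\eta(x)=\mathbb E[Y\mid X=x]$. We rescale the labels to $[0,1]$. The closed ball of radius $h$ around $x$ is $B_{x,h}$. We put $N=n+1$ and $a_+=\max(a,0)$. For a query $x$, let $T$ be the set $\{X_1,\dots,X_n,x\}$.

**Brackets.** In DNNR, each neighbor proposes a value. In BDNR, it proposes intervals.

A *bracket* is a pair $e=(\ell,u)$ of functions $T\to\{0,1/N,\dots,1\}$ with $\ell\le u$. It is *valid* if $\ell\le\eta\le u$ on $T$.

A *model* $(U,V)$ consists of a set $U\subseteq T$ and a linear space $V$ of functions on $T$. Each pair $f,g\in V$ with $g\ge0$ on $U$ generates a bracket:

- On $U$, clip $f-g$ and $f+g$ to $[0,1]$. Round the first down and the second up to a multiple of $1/N$.
- Outside $U$, use $[0,1]$.

A *pool* assigns weights $\pi_e\ge0$ to the brackets, with $\sum_e\pi_e\le1$. It may depend only on $N$ and the unordered set $T$.

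In a Hilbert space, the models of level $m=0,1,\dots$ have $U=T$ and

$$
V=\operatorname{span}\big\{1,\ \|\cdot-z\|,\ \|\cdot-z\|^2,\ \langle v-z,\cdot-z\rangle\ (v\in J)\big\},
$$

where $z\in T$, $J\subseteq T$ and $|J|\le m$. Thus $z$ is the expansion point, and $m$ plays the role of DNNR's $k'$. The pool spreads weight $2^{-m-1}$ uniformly over the brackets of level $m$. Weights from different levels are added.

**BDNR.** A bracket bets against any forecast $q$ that lies outside it, with signed stake

$$
\beta_e(x,q)=(\ell(x)-q)_+-(q-u(x))_+ .
$$

For current weights $w$ and a point $x$, put

$$
F_y(q)=\sum_e w_e\exp\big(4\beta_e(x,q)(y-q)-2\beta_e(x,q)^2\big).
$$

Let $Q(w,x)$ be the smallest $q\in[0,1]$ with $F_0(q)=F_1(q)$. All stakes are nonnegative at $q=0$ and nonpositive at $q=1$, so such a $q$ exists by continuity.

> **Algorithm 1.** BDNR's prediction $\hat\eta(x)$.
>
> 1. Build the pool on $T$ and set $w_1=\pi$.
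> 2. For $t=1,\dots,n$, compute $q_t=Q(w_t,X_t)$ and update
> $$w_{t+1,e}=w_{t,e}\exp\big(4\beta_e(X_t,q_t)(Y_t-q_t)-2\beta_e(X_t,q_t)^2\big).$$
> 3. Return $\hat\eta(x)=\frac1N\sum_{t=1}^{N}Q(w_t,x)$.

For confidence $1-\delta$, split the sample into $R=\lceil\log_2(1/\delta)\rceil$ blocks of size $\lfloor n/R\rfloor$. Let $\hat\eta_\delta(x)$ be a median of the $R$ predictions. Our sample size condition will ensure $n\ge R$.

**Feature Weighting.** In $\mathbb R^d$ we also use a second pool. For $1\le s\le d$ and $\mu\ge0$, a model of level $(s,\mu)$ is specified by a point $z\in T$, a set $I$ of $s$ coordinates, and a positive semidefinite matrix $W$ that vanishes outside $I\times I$. It has

$$
U=\{x\in T:(x-z)^\top W(x-z)\le1\},
$$

and $V$ consists of the polynomials of degree at most μ in the coordinates $I$. The brackets of this level share weight $2^{-s-\mu-1}$ equally.

## 4. Theoretical Analysis

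The analysis first approximates the gradient and then bounds the prediction error. All proofs are in Appendix A. The gradient only needs to be accurate in the directions that occur in the data, and this requires no condition number.

**Lemma 1.** *Let $T$ be a finite subset of a Hilbert space of dimension $d\le\infty$. Let $z\in T$, let γ be a vector, and let $m\ge0$ be an integer. Put $\kappa_m=(m+1)^{-1/2}$ if $m<d$, and $\kappa_m=0$ otherwise. There are $J\subseteq T$ with $|J|\le m$ and $\hat\gamma\in\operatorname{span}\{v-z:v\in J\}$ such that*

$$
|\langle\gamma-\hat\gamma,x-z\rangle|\le\kappa_m\|\gamma\|\,\|x-z\|\qquad\text{for all }x\in T.
$$

**Technical Assumptions.** The feature space $\mathcal X$ is a real separable Banach space. The distribution $\mathbb P_X$ is a Borel probability measure, and $D$ is a Borel set with $\mathbb P_X(D)=1$.

**Assumption Taylor$(\vartheta,G)$.** For each $z\in D$ there is a linear functional $\gamma_z$ of norm at most $G$ such that

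$$
|\eta(x)-\eta(z)-\gamma_z(x-z)|\le\tfrac{\vartheta}{2}\|x-z\|^2\qquad\text{for all }x\in D.
$$

This holds if η agrees on $D$ with a function on $\mathcal X$ whose derivative is ϑ-Lipschitz and has norm at most $G$ on $D$.

**Theorem 1 (BDNR pointwise error).** *Let $\mathcal X$ be a Hilbert space of dimension $d\le\infty$, and assume Taylor$(\vartheta,G)$. Let $\varepsilon\in(0,1]$ and*

$$
0<h<h^*=\sqrt{\varepsilon/\vartheta}.
$$

*Put $\Delta=\varepsilon-\vartheta h^2$ and*

$$
K=\frac{728\,\log(n+1)}{\Delta^2}\left(1+\min\Big\{d,\frac{16G^2h^2}{\Delta^2}\Big\}\right).
$$

*(a) The failure probabilities at the individual queries satisfy*

$$
\int n\,\mathbb P_X(B_{x,h})\;\mathbb P\big(|\hat\eta(x)-\eta(x)|>\varepsilon\big)\,d\mathbb P_X(x)\le K. \tag{1}
$$

*(b) Let $\alpha,\delta\in(0,1)$. There is a nonrandom set $\mathcal E$ with $\mathbb P_X(\mathcal E)\le\alpha$ such that, for every $x\notin\mathcal E$ satisfying*

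$$
n\,\mathbb P_X(B_{x,h})\ge\frac{32K}{\alpha}\Big\lceil\log_2\frac1\delta\Big\rceil, \tag{2}
$$

*we have $|\hat\eta_\delta(x)-\eta(x)|\le\varepsilon$ with probability at least $1-\delta$.*

The estimator uses none of $\vartheta,G,h,\varepsilon,\alpha$ or $\mathbb P_X$. The table compares the three statements at fixed α and δ. For BDNR, the count is evaluated at $h=h^*/\sqrt2$.

| | Radius | Order of the neighbor count |
|---|---|---|
| KNN | $\varepsilon/(2G)$ | $\varepsilon^{-2}$ |
| DNNR, as stated | $\sqrt{\varepsilon/(\vartheta(1+\tau))}$, with $\tau\ge\sqrt d$ | $\varepsilon^{-2}$ |
| BDNR | $\sqrt{\varepsilon/\vartheta}$ | $\varepsilon^{-2}\big(1+\min\{d,G^2/(\vartheta\varepsilon)\}\big)\log n$ |

Two cases show the effect of the radius.

- **Finite dimension.** Suppose the ball mass is proportional to $h^d$. At $h^*/\sqrt2$, it is $((1+\tau)/2)^{d/2}$ times the mass at DNNR's radius. This gain is superexponential in $d$, while the neighbor count grows by a factor $O(d\log n)$.
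- **Functional features.** If $D$ splits into $M$ Borel sets of diameter at most $h$, then $\int\mathbb P_X(B_{x,h})^{-1}d\mathbb P_X\le M$. By (1) and Cauchy–Schwarz, a random query fails with probability at most $\sqrt{KM/n}$. A Sobolev ball of order $a$ in $L_2[0,1]$ has $\log M=O(h^{-1/a})$. Under every distribution on it, BDNR therefore has error $O((\log n)^{-2a})$ with probability tending to one. The KNN bound gives $(\log n)^{-a}$.

We next show that Theorem 1 is sharp. Call $\mathbb P_X$ *$h$-dense* if $\mathbb P_X(B_{x,h})\ge1/2$ at every point of its support. For such a distribution, (1) bounds the failure probability at an independent query $X\sim\mathbb P_X$ by $2K/n$.

**Theorem 2 (Lower bounds).** *Let $\mathcal X$ be a Hilbert space of dimension $d$, and let $\tilde\eta$ be any estimator based on $n$ training pairs.*

*(a) Radius. Let $0<\varepsilon<\vartheta h^2\le1/2$ and $\lambda=\frac12\big(1-\varepsilon/(\vartheta h^2)\big)$. Suppose $G\ge2\vartheta h/\sqrt\lambda$ and $d\ge2+32\log(n+1)$. For some $h$-dense distribution satisfying Taylor$(\vartheta,G)$,*

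$$
\mathbb P\big(|\tilde\eta(X)-\eta(X)|>\varepsilon\big)\ge 3\lambda/16 .
$$

*(b) Neighbor count. Let $d=\infty$, $0<\varepsilon\le1/6$, $Gh\ge3\varepsilon$ and $n\ge n_0(\varepsilon,Gh)$. For some $h$-dense distribution satisfying Taylor$(0,G)$,*

$$
\mathbb P\big(|\tilde\eta(X)-\eta(X)|>\varepsilon\big)\ge c_0\,\frac{G^2h^2\log n}{\varepsilon^4\,n},
$$

*where $c_0>0$ is an absolute constant.*

*(c) Exceptional queries. Let $\mathcal X=\mathbb R$, $0<\varepsilon\le1/4$ and $h>0$. There is a feature density supported in $[0,h]$, with $0$ in its support, and an affine η of slope $\pm4\varepsilon/h$, such that*

$$
\mathbb P\big(|\tilde\eta(0)-\eta(0)|>\varepsilon\big)\ge1/3 .
$$

These bounds have the following consequences.

- Fix $\vartheta,G>0$ and set $h=\rho h^*$. For $\rho<1$, the worst failure probability over $h$-dense distributions tends to zero, uniformly in the dimension. For $\rho>1$ and all sufficiently small ε, part (a) keeps it bounded away from zero. Hence the constant in $h^*$ is exact.
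- If $d=\infty$, $\varepsilon\le1/6$ and $3\varepsilon/G\le h\le h^*/\sqrt2$, part (b) matches (1) up to an absolute constant for large $n$.
- On the line, $\tau=1$. Take $\vartheta=1$, $\varepsilon\le1/64$ and $h=\sqrt\varepsilon/2<h^*_{\rm DNNR}$ in part (c). Both η and $\eta'$ are then 1-Lipschitz, and $\mathbb P_X(B_{0,h})=1$. Thus the explicit radius in Theorem 1 of Nader et al. cannot hold at every support point, whichever estimator is used.

## 5. Effect of the Distance Metric

### 5.1 Feature scaling and higher orders

The second pool competes with every scaling, including scalings that vary from point to point.

**Theorem 3.** *Let $\mathcal X=\mathbb R^d$, $1\le s\le d$, $\mu\ge0$ and $b\ge0$. Suppose that each $z\in D$ has a set $I_z$ of $s$ coordinates, a positive semidefinite matrix $W_z$ vanishing outside $I_z\times I_z$, and a polynomial $f_z$ of degree at most μ in those coordinates, such that*

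$$
|\eta-f_z|\le b\quad\text{on}\quad U_z=\{x\in D:(x-z)^\top W_z(x-z)\le1\}.
$$

*Assume that $z\mapsto W_z$ is Borel, and let $2b<\varepsilon\le1$. With the feature weighting pool, both conclusions of Theorem 1 hold with $\mathbb P_X\{z:x\in U_z\}$ in place of $\mathbb P_X(B_{x,h})$ and*

$$
K=\frac{63}{(\varepsilon-2b)^2}\left[\Big(s^2+\binom{s+\mu}{\mu}\Big)\log(n+1)+s\log d\right].
$$

For example, suppose η depends on $s$ unknown features, and its Taylor remainder is at most $\vartheta\|x-z\|_W^{\mu+1}/(\mu+1)!$ in an unknown scaling $W$ of these features. The theorem then applies to $W$-balls of every radius below $\big((\mu+1)!\,\varepsilon/(2\vartheta)\big)^{1/(\mu+1)}$. The irrelevant features cost only the term $s\log d$.

Higher orders cannot help without a restriction of this kind. In infinite dimension, the functions in Theorem 2(a) can be taken to be quadratic polynomials.

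### 5.2 Other norms

A Banach space has *type* $p\in(1,2]$ if, for some $C_p\ge1$, all finite families of vectors satisfy

$$
\mathbb E\Big\|\sum_i\xi_iv_i\Big\|\le C_p\Big(\sum_i\|v_i\|^p\Big)^{1/p},
$$

where the $\xi_i$ are independent fair signs. The spaces $L_r$ with $1<r<\infty$ have such a type. The spaces $\ell_1$, $L_1[0,1]$ and $C[0,1]$ do not.

**Theorem 4.** *Let $\mathcal X$ be a separable Banach space.*

*(a) If $\mathcal X$ has type $p>1$, there is a pool for which Theorem 1 holds with the same $h^*$ and*

$$
K=C\,\Delta^{-2}\,\Gamma^{p/(p-1)}\log^2\big((n+1)\Gamma\big),\qquad\Gamma=1+Gh/\Delta .
$$

*The constant $C$ depends only on $p$ and $C_p$.*

*(b) Otherwise, let $0<\varepsilon<\min(Gh,1/2)$. For every $n$ and every estimator $\tilde\eta$, some $h$-dense distribution satisfying Taylor$(0,G)$ has*

$$
\mathbb P\big(|\tilde\eta(X)-\eta(X)|>\varepsilon\big)\ge3/16 .
$$

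In the second case, no radius above $\varepsilon/G$ is attainable, even for affine functions. KNN's radius is then optimal up to a factor of two.

## 6. Conclusion, Limitations, and Future Work

**Conclusion.** Taylor expansions from neighbors give second-order accuracy without conditions on the dimension or the feature distribution. The optimal radius is $\sqrt{\varepsilon/\vartheta}$, and it is available exactly in the spaces of nontrivial type.

**Limitations.** The upper bounds concern BDNR, not the original DNNR algorithm. Level $m$ can contain $n^{O(m+1)}$ brackets, so the results are statistical and we do not claim a practical method. The labels must be bounded, and the numerical constants in $K$ are not optimized.

**Future Work.** We do not know whether the sharp radius can be attained in time polynomial in $n$ and $Gh/\Delta$. We also have no matching lower bound for the neighbor count outside Hilbert spaces.

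## Appendix A. Approximation Bounds

### A.1 General Properties

We use the following known results.

**Hoeffding's bounds.** If $Z$ is Bernoulli$(q)$, then $\mathbb E e^{a(Z-q)}\le e^{a^2/8}$ for all real $a$. The mean of $r$ independent fair signs exceeds $1/2$ with probability at most $e^{-r/8}$.

**Chernoff's bound.** A binomial variable with mean $a$ is below $a/2$ with probability at most $e^{-a/8}$.

**Counting patterns.** A list of $M$ affine inequalities on $\mathbb R^r$ has at most $\sum_{i\le r}\binom Mi\le(M+1)^r$ truth patterns.

**Fano's inequality.** Let $J$ be uniform on $M\ge2$ values, and let the data have law $P_J$. For any law $P_0$, every guess of $J$ is wrong with probability at least

$$
1-\frac{\max_j\mathrm{KL}(P_j\|P_0)+\log2}{\log M}.
$$

**Covering numbers** (Alon et al., 1997; Anthony & Bartlett, 1999, Theorem 12.8). A class *$a$-shatters* points $v_1,\dots,v_k$ if there are numbers $r_i$ such that, for every sign vector ξ, some member $f$ satisfies $\xi_i(f(v_i)-r_i)\ge a$ for all $i$. Let $\kappa\in(0,1]$ and $k\ge1$. Suppose a class of $[-1,1]$-valued functions $\kappa/4$-shatters at most $k$ points. On any set of at most $N$ points, it then has a sup-norm κ-cover of size at most $\exp(C_0k\log^2(2N/\kappa))$, where $C_0$ is absolute.

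**Pisier's theorem** (1973). Suppose a Banach space has no type $p>1$. For every $M$ and $\zeta>0$, it contains unit vectors $v_1,\dots,v_M$ such that $\|\sum_ja_jv_j\|\ge(1-\zeta)\sum_j|a_j|$ for all real $a_j$.

### A.2 Gradient Approximation

*Proof of Lemma 1.* If $m\ge d$, choose at most $d$ differences that span all of $T-z$, and project γ onto their span.

Otherwise, start with $r=\gamma$ and $J=\emptyset$. While some direction $\nu=(x-z)/\|x-z\|$, with $x\in T\setminus\{z\}$, satisfies $|\langle r,\nu\rangle|>\kappa_m\|\gamma\|$, add $x$ to $J$ and replace $r$ by $r-\langle r,\nu\rangle\nu$. Each step lowers $\|r\|^2$ by more than $\|\gamma\|^2/(m+1)$. The process therefore stops after at most $m$ steps. Take $\hat\gamma=\gamma-r$. □

**Lemma 2.** *A model $(U,V)$ generates at most $N^{8\dim V}$ brackets. If $f,g\in V$ and $|\eta-f|\le g$ on $U$, their bracket is valid and has width at most $2g+2/N$ on $U$.*

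*Proof.* The bracket is determined by the truth values of

$$
f(x)-g(x)\ge j/N,\qquad f(x)+g(x)\le1-j/N\qquad(x\in U,\ 1\le j\le N).
$$

These are at most $2N^2$ affine inequalities on $V\times V$. The count follows from $2N^2+1\le N^4$.

Since $0\le\eta\le1$, clipping preserves validity and does not increase the width. Outward rounding adds at most $2/N$. □

### A.3 BDNR Pointwise Error

For the pools of Section 3, membership of a given bracket in a level is a semialgebraic condition on the inner products or coordinates of the points. The smallest root defining $Q$ is a Borel function of its inputs. Hence the estimators are measurable.

We first show that the forecasts stay close to every valid bracket.

**Lemma 3.** *Fix points $x_1,\dots,x_N$ and a pool on them. Let the labels $y_t\in[0,1]$ be independent with means $\eta(x_t)$. Run the update of Algorithm 1 for $N$ rounds. Every valid bracket $e$ satisfies*

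$$
\sum_{t=1}^N\mathbb E\,\beta_e(x_t,q_t)^2\le\tfrac12\log(1/\pi_e).
$$

*Proof.* In round $t$, apply Hoeffding's bound to each bracket, with $a$ equal to four times its stake. This gives

$$
q_tF_1(q_t)+(1-q_t)F_0(q_t)\le\sum_{e'}w_{t,e'}.
$$

Since $F_0(q_t)=F_1(q_t)$, both are at most the right side. By convexity in $y$, so is $F_{y_t}(q_t)$, which is the next total weight. Thus the total weight never exceeds one.

Write $\beta_t=\beta_e(x_t,q_t)$. From $w_{N+1,e}\le1$ we obtain

$$
\sum_{t=1}^N\big(4\beta_t(y_t-q_t)-2\beta_t^2\big)\le\log(1/\pi_e). \tag{3}
$$

If $\beta_t>0$, validity gives $\eta(x_t)-q_t\ge\ell(x_t)-q_t=\beta_t$. If $\beta_t<0$, it gives $\eta(x_t)-q_t\le u(x_t)-q_t=\beta_t$. Both $q_t$ and $\beta_t$ depend only on earlier labels. Therefore

$$
\mathbb E[\beta_t(y_t-q_t)]=\mathbb E[\beta_t(\eta(x_t)-q_t)]\ge\mathbb E\beta_t^2 .
$$

Taking expectations in (3) proves the claim. □

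The next lemma exchanges the roles of neighbor and query. This step replaces all geometric assumptions on $\mathbb P_X$.

**Lemma 4.** *Let $\omega:D\times D\to[0,\infty]$ be Borel, and let $c\ge1$. Suppose that, for every $T\subseteq D$ with $|T|\le N$ and every $z\in T$, the pool contains a valid bracket with*

$$
\log(1/\pi_e)\le c,\qquad u(x)-\ell(x)\le\omega(z,x)+2/N\quad\text{for all }x\in T.
$$

*Then*

$$
S(x)=\sum_{i=1}^n\big(|\hat\eta(x)-\eta(x)|-\omega(X_i,x)-2/N\big)_+^2
$$

*satisfies $\int\mathbb E S(x)\,d\mathbb P_X(x)\le c/2$.*

*Proof.* Put $\Psi(q;z,x)=(|q-\eta(x)|-\omega(z,x)-2/N)_+^2$. This function is convex in $q$. For an independent $X\sim\mathbb P_X$, Jensen's inequality gives

$$
\mathbb E S(X)\le\frac1N\sum_{t=1}^N\mathbb E\sum_{i=1}^n\Psi\big(Q(w_t,X);X_i,X\big).
$$

Let $Z_1,\dots,Z_N$ be the features of an i.i.d. labeled sample. Let $q_1,\dots,q_N$ be the sequential forecasts on this sample, with the pool built on $\{Z_1,\dots,Z_N\}$.

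For each $t$, the sequence $(X_1,\dots,X_{t-1},X,X_t,\dots,X_n)$ with its first $t-1$ labels has the same law as $(Z_1,\dots,Z_N)$ with its first $t-1$ labels. The pool ignores the order of the points, and $w_t$ uses no other labels. Hence

$$
\mathbb E S(X)\le\frac1N\sum_{j=1}^N\mathbb E\sum_{t\ne j}\Psi(q_t;Z_j,Z_t). \tag{4}
$$

Fix $j$ and condition on all the features. Take the bracket $e$ that the hypothesis provides for $z=Z_j$. Since it is valid,

$$
|q_t-\eta(Z_t)|\le|\beta_e(Z_t,q_t)|+u(Z_t)-\ell(Z_t).
$$

Thus $\Psi(q_t;Z_j,Z_t)\le\beta_e(Z_t,q_t)^2$. By Lemma 3, each inner sum in (4) has conditional expectation at most $c/2$. □

**Lemma 5.** *In the setting of Lemma 4, let $0<a\le1$ and $\varphi(x)=\mathbb P_X\{z:\omega(z,x)\le\varepsilon-a\}$. Then*

$$
\int n\varphi(x)\,\mathbb P\big(|\hat\eta(x)-\eta(x)|>\varepsilon\big)\,d\mathbb P_X(x)\le7c/a^2 .
$$

*Proof.* If $N<4/a$, the integral is at most $n<4/a$, and we are done.

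Otherwise, $2/N\le a/2$. When the error at $x$ exceeds ε, every $X_i$ with $\omega(X_i,x)\le\varepsilon-a$ contributes at least $a^2/4$ to $S(x)$. The number of such points is binomial with mean $n\varphi(x)$. For $\varphi(x)>0$, the Chernoff and Markov inequalities give

$$
\mathbb P\big(|\hat\eta(x)-\eta(x)|>\varepsilon\big)\le e^{-n\varphi(x)/8}+\frac{8\,\mathbb E S(x)}{a^2n\varphi(x)}.
$$

Multiply by $n\varphi(x)$, use $te^{-t/8}\le3$, and integrate. Lemma 4 bounds the result by $3+4c/a^2\le7c/a^2$. □

*Proof of Theorem 1(a).* Level $m$ has at most $N^{m+1}$ models, because $J$ can be padded with copies of $z$ to form an $m$-tuple. Each has $\dim V\le m+3$. By Lemma 2, the level contains at most $N^{9m+25}$ brackets. Each of them satisfies

$$
\log(1/\pi_e)\le(m+1)\log2+(9m+25)\log N\le26(m+1)\log N=:c.
$$

Given $z\in T\subseteq D$, apply Lemma 1 to $\gamma_z$ and set

$$
f(x)=\eta(z)+\langle\hat\gamma,x-z\rangle,\qquad g(x)=\kappa_mG\|x-z\|+\tfrac\vartheta2\|x-z\|^2 .
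$$

These functions belong to a common model of level $m$, and $|\eta-f|\le g$ on $T$. By Lemma 2, the hypothesis of Lemma 4 holds with

$$
\omega(z,x)=\vartheta\|x-z\|^2+2\kappa_mG\|x-z\| .
$$

Choose $m=\min\{d,\lfloor16G^2h^2/\Delta^2\rfloor\}$. Then $2\kappa_mGh\le\Delta/2$, so $\omega(z,x)\le\varepsilon-\Delta/2$ whenever $\|x-z\|\le h$. Lemma 5 with $a=\Delta/2$ bounds the left side of (1) by $28c/\Delta^2\le K$. □

*Proof of Theorem 1(b).* We may assume $n\ge R$, since otherwise no $x$ satisfies (2). The block size $n'=\lfloor n/R\rfloor$ is then at least $n/(2R)$. Let $\delta'(x)$ be the failure probability of one block, and put

$$
\mathcal E=D^c\cup\{x:n'\,\mathbb P_X(B_{x,h})\,\delta'(x)>K/\alpha\}.
$$

Since $K$ increases with the sample size, part (a) and Markov's inequality give $\mathbb P_X(\mathcal E)\le\alpha$.

If $x\notin\mathcal E$ satisfies (2), then $n'\mathbb P_X(B_{x,h})\ge16K/\alpha$, and so $\delta'(x)\le1/16$. The median fails only if at least half of the independent blocks fail. This has probability at most $2^R16^{-R/2}=2^{-R}\le\delta$. □

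### A.4 Lower Bounds

All labels in this subsection are Bernoulli with mean $\eta(X)$. A *star* puts mass $1/2$ at the origin and mass $1/(2M)$ on each of $M$ distinct leaves of norm $h$. Every star is $h$-dense. We take $D$ to be its support.

Let $A$ be the event that the query is a leaf and no leaf occurs twice among $X_1,\dots,X_n,X$. For $M=N^2$,

$$
\mathbb P(A)\ge\frac12-\binom N2\frac1{4M}\ge\frac38 . \tag{5}
$$

It suffices to bound the failure probability on average over a random choice of η.

*Proof of Theorem 2(a).* Let $M=N^2$. Choose a unit vector $v_0$ and unit vectors $v_1,\dots,v_M$ orthogonal to it, with $\langle v_i,v_j\rangle\le1/2$ for $i\ne j$. Such vectors exist: among normalized random sign vectors in dimension $\lceil32\log N\rceil$, each pair violates the condition with probability at most $N^{-4}$, and there are fewer than $N^4$ pairs.

Use the star with leaves

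$$
x_j=h\big(\sqrt\lambda\,v_0+\sqrt{1-\lambda}\,v_j\big).
$$

Let σ be a fair sign. Independently, let $\xi_1,\dots,\xi_M$ be i.i.d. signs with $\mathbb P(\xi_j=1)=\lambda$. Put $b=\vartheta h^2(1-\lambda)/2$ and

$$
\eta(0)=\tfrac12,\qquad\eta(x_j)=\tfrac12+\sigma b\,(\xi_j+1-2\lambda).
$$

These values lie in $[0,1]$ because $2b\le1/2$.

*Smoothness.* Take

$$
\gamma_0=\frac{\sigma b(1-2\lambda)}{h\sqrt\lambda}\,v_0,\qquad\gamma_{x_j}=\gamma_0+\sigma\xi_j\,\vartheta h\sqrt{1-\lambda}\;v_j .
$$

Their norms are at most $\vartheta h/(2\sqrt\lambda)+\vartheta h\le G$.

Between the origin and a leaf, in either direction, the Taylor remainder has absolute value $b\le\vartheta h^2/2$. For distinct leaves, put $t=\langle v_i,v_j\rangle$. Then

$$
\eta(x_i)-\eta(x_j)-\langle\gamma_{x_j},x_i-x_j\rangle=\sigma b\,(\xi_i+\xi_j-2t\xi_j).
$$

Its absolute value is $2b(1-t)$ if the signs agree and $2b|t|$ otherwise. Since $t\le1/2$, both are at most $2b(1-t)=\frac\vartheta2\|x_i-x_j\|^2$. Hence Taylor$(\vartheta,G)$ holds.

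When $d=\infty$, the $v_j$ may be chosen orthonormal. Then η is the restriction of the quadratic polynomial $\frac12+\langle\gamma_0,x\rangle+\frac{\sigma\vartheta}2\sum_j\xi_j\langle v_j,x\rangle^2$.

*Error.* Condition on features for which $A$ holds, and write $X=x_j$. Each training label at a leaf involves its own sign $\xi_i$ with $i\ne j$, and $\mathbb E(\xi_i+1-2\lambda)=0$. Given $(\sigma,\xi_j)$, all training labels are therefore independent fair bits. Thus $(\sigma,\xi_j)$ is independent of the data.

With probability λ, we have $\xi_j=1$ and $\eta(X)=\frac12+2\sigma b(1-\lambda)$. Moreover,

$$
2b(1-\lambda)=\vartheta h^2(1-\lambda)^2>\vartheta h^2(1-2\lambda)=\varepsilon .
$$

Any prediction then fails for at least one value of σ. By (5), the failure probability is at least $\frac38\cdot\frac\lambda2$. □

*Proof of Theorem 2(b).* Put

$$
m=\Big\lfloor\frac{G^2h^2}{9\varepsilon^2}\Big\rfloor\ge\frac{G^2h^2}{18\varepsilon^2},\qquad M=\Big\lceil\frac{144\,n\varepsilon^2}{m\log n}\Big\rceil .
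$$

For large $n$, we have $\max(16,\sqrt n)\le M\le288n\varepsilon^2/(m\log n)$.

Use the star with $mM$ leaves $hv_{ij}$, where the vectors $v_{ij}$, $i\le m$, $j\le M$, are orthonormal. Draw $J_1,\dots,J_m$ independently and uniformly from $\{1,\dots,M\}$, and let

$$
\eta(x)=\frac12+\frac{3\varepsilon}h\sum_{i=1}^m\langle v_{iJ_i},x\rangle .
$$

The gradient has norm $3\varepsilon\sqrt m/h\le G$, and η takes values in $[0,1]$ on the star.

Fix $i$ and condition on the other indices. Let $P_j$ be the law of the sample when $J_i=j$. Let $P_0$ be its law when the $i$-th summand is omitted. The divergence of Bernoulli$(\frac12+3\varepsilon)$ from Bernoulli$(\frac12)$ is at most the $\chi^2$ divergence, which is $36\varepsilon^2$. Therefore

$$
\mathrm{KL}(P_j\|P_0)\le\frac{18n\varepsilon^2}{mM}\le\frac{\log n}8\le\frac{\log M}4 .
$$

By Fano's inequality, every guess of $J_i$ is wrong with probability at least $1/2$.

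If $\tilde\eta$ is ε-accurate on all leaves of group $i$, its largest value in that group identifies $J_i$. Thus each group contains an inaccurate leaf with probability at least $1/2$. Summing the masses of these leaves bounds the failure probability below by

$$
\frac m2\cdot\frac1{2mM}\ge\frac{m\log n}{1152\,n\varepsilon^2}.
$$

The lower bound on $m$ completes the proof. □

*Proof of Theorem 2(c).* Let $0<\zeta<\min(1,h/2)$. Draw $X$ uniformly from $[0,h/2]$ with probability ζ, and uniformly from $[h/2,h/2+\zeta]$ otherwise. Consider

$$
\eta_\pm(x)=\tfrac12\pm\tfrac{4\varepsilon}h\big(x-\tfrac h2\big).
$$

The total variation distance between the two sample laws is at most $n\zeta(1+8\varepsilon/h)$. Choose ζ so that this is at most $1/3$.

Since $|\eta_+(0)-\eta_-(0)|=4\varepsilon$, no prediction is ε-accurate for both functions. The two failure probabilities therefore sum to at least $2/3$. □

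### A.5 Feature Scaling and Other Norms

*Proof of Theorem 3.* At level $(s,\mu)$ there are at most $d^sN$ choices of $(I,z)$. For each choice, the condition $x\in U$ is an affine inequality in the entries of $W$. There are therefore at most $(N+1)^{s^2}\le N^{2s^2}$ sets $U$.

Put $r=\binom{s+\mu}\mu$. Lemma 2 and the inequality $s+\mu+1\le s^2+r$ show that every bracket of this level satisfies

$$
\begin{aligned}
\log(1/\pi_e)&\le(s+\mu+1)\log2+s\log d+(1+2s^2+8r)\log N\\
&\le9\big[(s^2+r)\log N+s\log d\big]=:c .
\end{aligned}
$$

For $z\in T$, use $U=T\cap U_z$, $f=f_z$ and $g=b$. The hypothesis of Lemma 4 holds with $\omega(z,x)=2b$ for $x\in U_z$ and $\omega(z,x)=\infty$ otherwise.

Lemma 5 with $a=\varepsilon-2b$ proves the first conclusion. The proof of Theorem 1(b) gives the second without change. □

*Proof of Theorem 4(a).* Suppose the functionals of norm at most one $a$-shatter unit vectors $\nu_1,\dots,\nu_k$. Sum the shattering inequalities and average over the signs. This gives

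$$
ka\le\mathbb E\Big\|\sum_i\xi_i\nu_i\Big\|\le C_pk^{1/p},
$$

so $k\le(C_p/a)^{p/(p-1)}$.

At level $m$, put $\kappa=2^{-m}$. For $z\in T$, consider the vectors

$$
\big(\gamma(x-z)/\|x-z\|\big)_{x\in T\setminus\{z\}},\qquad\|\gamma\|\le1 .
$$

Let $\mathcal C_z$ be a smallest sup-norm κ-cover of these vectors with entries in $\kappa\mathbb Z\cap[-1,1]$. Rounding a $\kappa/2$-cover shows that

$$
\log|\mathcal C_z|\le C_0\,(8C_p/\kappa)^{p/(p-1)}\log^2(4N/\kappa).
$$

To break ties, list $T$ in a fixed Borel linear order and take the lexicographically first smallest cover. The property that a given finite family is a cover is closed in the directions. The choice is therefore measurable and depends only on the set $T$.

For each $z\in T$ and $\chi\in\mathcal C_z$, set $\chi(z)=0$ and use the model

$$
U=T,\qquad V=\operatorname{span}\big\{1,\ \chi(\cdot)\|\cdot-z\|,\ \|\cdot-z\|,\ \|\cdot-z\|^2\big\}.
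$$

Spread weight $2^{-m-1}$ uniformly over the resulting brackets. By Lemma 2, each satisfies

$$
\log(1/\pi_e)\le(m+1)\log2+33\log N+\max_z\log|\mathcal C_z| . \tag{6}
$$

Write $\gamma_z=G\gamma$ with $\|\gamma\|\le1$, and choose $\chi\in\mathcal C_z$ within κ of the vector of γ. The functions

$$
f(x)=\eta(z)+G\chi(x)\|x-z\|,\qquad g(x)=\kappa G\|x-z\|+\tfrac\vartheta2\|x-z\|^2
$$

lie in $V$ and satisfy $|\eta-f|\le g$ on $T$. Thus Lemma 4 applies with $\omega(z,x)=\vartheta\|x-z\|^2+2\kappa G\|x-z\|$.

Take the smallest $m\ge0$ for which $4\kappa Gh\le\Delta$. Then $1/\kappa\le8\Gamma$, so (6) is at most $C'\Gamma^{p/(p-1)}\log^2(N\Gamma)$, where $C'$ depends only on $p$ and $C_p$. Lemma 5 with $a=\Delta/2$ gives (1). The median argument gives the second conclusion. □

*Proof of Theorem 4(b).* Choose $a$ with $\varepsilon<a<\min(Gh,1/2)$, and choose $\zeta>0$ with $a\le(1-\zeta)Gh$. Take $M=N^2$ vectors from Pisier's theorem, and use the star with leaves $hv_j$.

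For independent fair signs $\xi_j$, define $\gamma(hv_j)=a\xi_j$. On the span of the $v_j$, this functional has norm at most $a/((1-\zeta)h)\le G$. Extend it to $\mathcal X$ by the Hahn–Banach theorem, and put $\eta=\frac12+\gamma$ on the star. Then Taylor$(0,G)$ holds.

On the event $A$, the value $\eta(X)$ is $\frac12\pm a$ with a fair sign that is independent of the data. Every prediction then fails with conditional probability at least $1/2$. Inequality (5) gives the bound $3/16$. □
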